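\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\Cfb}{\mathsf{C}_{\mathrm{fb}}}
\newcommand{\Io}{\mathsf{I}}
\newcommand{\Am}{\mathsf{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Capacity gains from adaptivity in quantum reading and from feedback over quantum multiple-access channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback does not increase the entanglement-assisted capacity of a point-to-point quantum channel, and adaptivity does not improve the Stein exponent for discriminating two channels. We show that a multiple-access channel with one classical and one quantum input behaves differently, even when only the classical sender has a message. This is the setting of \textit{quantum reading}, for which Das and Wilde left open whether adaptive probing can increase the capacity. For every $r$, we construct finite-dimensional, entanglement-breaking memory cells for which $r+1$ rounds of probing outperform $r$ rounds by an arbitrarily large factor, with arbitrary entangled probes allowed. We then determine the largest adaptive capacity compatible with a given non-adaptive capacity and probe dimension $d$, up to additive terms of order $\log d$ in each capacity. The gain can be exponential, and the additive gain is unbounded already for qubit probes. Finally, when both senders share entanglement with the receiver, we prove that feedback strictly increases the classical sender's largest rate unless the feedback rate is given by the one-letter formula. This yields a strict gain for every pair of distinct unitary channels that a single use cannot distinguish perfectly.
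\end{abstract}

\section{Introduction}

Shared entanglement greatly simplifies classical communication over a point-to-point quantum channel. The capacity has a single-letter formula \cite{BSST02}, and feedback does not increase it \cite{Bow04,CMW16}. For two senders and one receiver, Hsieh, Devetak, and Winter found a regularized formula for the entanglement-assisted capacity region \cite{HDW08}. Feedback can enlarge the capacity region of a classical multiple-access channel \cite{GW75}. However, by the cut-set bound, it cannot increase the largest rate of either sender: the most that the other sender can do to help is to hold his input fixed.

Qi, Wang, and Wilde \cite{QWW18} used position-based coding \cite{AJW19} to relate entanglement-assisted multiple-access communication to quantum hypothesis testing. The simultaneous decoders that they sought have since been constructed \cite{Sen21,Wil26}. In their analysis, each bound on the rates is a relative entropy between two channel outputs. It is now also known that adaptive strategies do not improve the Stein exponent for discriminating two channels \cite{FFRS20}. Together, these facts suggest that the largest rate of a single sender might remain insensitive to feedback in the quantum case.

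We study this question when that sender has a classical input. Her symbol $x$ then selects a quantum channel $\N_x$, which the other sender and the receiver probe. Such a family of channels is called a \textit{memory cell}, and the task is called \textit{quantum reading} \cite{Pir11,PLG11}. Feedback allows later probes to depend on earlier outputs. Das and Wilde \cite{DW19} defined the adaptive reading capacity, bounded it by an amortized mutual information, and showed that adaptivity is unnecessary for jointly covariant cells. They also found an advantage for zero-error reading, and adaptivity is known to help in symmetric channel discrimination \cite{HHLW10,SHW22}. Whether it increases the ordinary reading capacity has, to our knowledge, remained open.

Here we answer this question and determine how large the gain can be. Alphabets and dimensions are finite throughout, each cell is probed once, and cells are assigned to rounds in advance. Let $\Cp_r$ denote the reading capacity with $r$ rounds, and let $\Cp_\infty$ denote the capacity with no limit on their number. First, for all integers $\lambda\geq2$ and $r_0\geq1$, we construct a cell with
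\begin{equation}
\tfrac12\lambda^r\leq\Cp_r\leq2(4\lambda)^r\qquad(1\leq r\leq r_0).
\end{equation}
Hence no fixed number of rounds attains a fixed fraction of $\Cp_\infty$ for all cells. Second, for probes of dimension $d$, we show that the largest value of $\Cp_\infty$ given $\Cp_1\leq T$ is described by
\begin{equation}
K_d(T)\equiv\inf_{0<q<1}\left[\frac{T}{q}+(d-1)\log\frac{1}{1-q}\right],\label{eq:K}
\end{equation}
up to additive terms of order $\log d$ in each capacity. We also show that the upper bound of \cite{DW19} can be exponentially larger than $\Cp_\infty$. Third, for every cell, we prove that non-adaptive reading attains that upper bound only if the one-letter formula already does. The bound is achievable when feedback is available and both senders share entanglement with the receiver. In that setting, we therefore obtain a strict gain for cells as simple as two qubit phase gates.

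We proceed as follows. Section~\ref{sec:prelim} collects the facts that we need, and Section~\ref{sec:tasks} defines the communication tasks. Section~\ref{sec:rounds} separates successive numbers of rounds. Section~\ref{sec:dim} treats a fixed probe dimension, and Section~\ref{sec:rigid} compares feedback with the one-letter formula. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\textbf{Entropies.} Logarithms are binary, except for $\ln$. For a unit vector $|\psi\rangle$ we write $\psi\equiv|\psi\rangle\langle\psi|$. We denote the von Neumann entropy, mutual information, and relative entropy by $H$, $I$, and $D$, and we use their standard properties \cite{Wil17}. In particular, $H(A|B)\geq0$ for separable states, and
\begin{equation}
H\Big(\sum_jp_j\rho_j\Big)\leq\sum_jp_jH(\rho_j)+H(p).\label{eq:mix}
\end{equation}
The binary entropy of $u$ is at most $u\log(e/u)$. Thus, for states $\rho,\tau,\sigma$ and $u\in(0,1]$, inequality \eqref{eq:mix} and $D(\tau\Vert\sigma)\geq0$ give
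\begin{equation}
D(\rho\Vert\sigma)\leq\frac1uD(u\rho+(1-u)\tau\Vert\sigma)+\log\frac eu.\label{eq:component}
\end{equation}

\bigskip\noindent\textbf{Holevo information.} For an ensemble $\{p_x,\rho^x_C\}$ and any state $\sigma$, we have $I(X;C)\leq\sum_xp_xD(\rho^x\Vert\sigma)$, with equality for the average state. Conversely, there is a state $\sigma$ such that \cite{SW01}
\begin{equation}
D(\rho^x\Vert\sigma)\leq\max_pI(X;C)\qquad\text{for all }x.\label{eq:radius}
\end{equation}

\begin{lemma}[Packing \cite{Hol98,SW97} and covering \cite{CG24}]\label{lem:pc}
Let $\{p_x,\rho_C^x\}$ be an ensemble with average state $\bar\rho$. Draw $L_n$ words independently from $p^{\otimes n}$, where $\frac1n\log L_n\to R$, and consider the corresponding tensor-product states. If $R<I(X;C)$, the expected average error probability of the best measurement for identifying them tends to zero. If $R>I(X;C)$, the expected trace distance between their uniform mixture and $\bar\rho^{\otimes n}$ tends to zero.
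\end{lemma}

\noindent\textbf{Random vectors.} For a fixed unit vector $|\psi\rangle\in\mathbb C^d$, $d\geq2$, and a uniformly random unit vector $|\phi\rangle$,
\begin{equation}
\Pr\{|\langle\phi|\psi\rangle|^2\geq q\}=(1-q)^{d-1}.\label{eq:cap}
\end{equation}
We denote the uniform probability measure by $d\phi$. The next proposition provides many vectors, few of which are close to any one probe. Its proof is in the appendix.

\begin{proposition}\label{prop:vectors}
Let $d\geq2$, $T\geq1$, and $N=\lceil2^{K_d(T)}\rceil$. There are unit vectors $|\psi_1\rangle,\ldots,|\psi_N\rangle\in\mathbb C^d$ such that, for every unit vector $|\phi\rangle$,
\begin{equation}
\sum_{a=1}^N2^{-T/|\langle\psi_a|\phi\rangle|^2}\leq9d^2.
\end{equation}
A term with zero overlap is taken to be zero.
\end{proposition}

\section{Quantum reading and multiple-access communication}\label{sec:tasks}

A memory cell is a finite family $\{\N_x\}_{x\in\X}$ of channels from a system $B$ of dimension $d\geq2$ to a system $C$. It is also a multiple-access channel, in which Alice supplies $x$, Bob supplies $B$, and Charlie receives $C$.

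An \textit{$r$-round reading code} consists of codewords $x^n(m)$, a partition of the $n$ cells into $r$ groups, and a reader. The reader starts with a memory that is independent of the uniformly distributed message $M$. In round $j$, he applies an arbitrary channel to his memory, producing a reference system $S$ and one probe for each cell in group $j$. The probes pass through their cells, and the outputs and $S$ form his new memory. After the last round, he measures his memory to estimate $M$. The capacity $\Cp_r$ is the supremum of rates attainable with average error probability tending to zero. Allowing any number of rounds gives the capacity $\Cp_\infty$ of \cite{DW19}. By Fano's inequality and Lemma~\ref{lem:pc},
\begin{equation}
\Cp_1=\sup_n\frac1n\max_{p_{X^n},\,\phi_{SB^n}}I(X^n;C^nS).\label{eq:C1}
\end{equation}
It suffices to take $\phi$ pure and $\dim S=d^n$. We denote the $n=1$ term by $\Io$ and call it the \textit{one-letter formula}.

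In an entanglement-assisted multiple-access code \cite{HDW08,QWW18}, each sender shares an arbitrary state with Charlie. We are interested in Alice's largest rate, so we may assume that Bob has no message. We denote this rate by $\Cfb$ when Charlie may also process his systems and send unlimited classical messages to both senders before each channel use.

Finally, the \textit{amortized information} of the cell is
\begin{equation}
\Am\equiv\sup\,[\,I(X;CS)-I(X;BS)\,].
\end{equation}
The supremum is over all ensembles $\{p_x,\rho^x_{SB}\}$ with finite-dimensional $S$, and the first term is evaluated after applying $\N_x$ to $\rho^x$. The following relations are known in essence. The inequality $\Cp_\infty\leq\Am$ is from \cite{DW19}, and the last inequality follows the ideas of \cite{BHLS03,Dup09}.

\begin{proposition}\label{prop:chain}
For every cell, Alice's largest entanglement-assisted rate without feedback equals $\Cp_1$, and
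\begin{equation}
\Io\leq\Cp_1\leq\Cp_2\leq\cdots\leq\Cp_\infty\leq\Am\leq\Cfb.
\end{equation}
\end{proposition}

\begin{proof}
Bob and Charlie can implement any one-round reader by sharing its probe state. Conversely, consider a code without feedback, and let $R$ and $S$ be Charlie's shares of the entanglement with Alice and Bob. Since $I(M;R)=0$ and the state of $C^nS$ is determined by $X^n$,
\[
I(M;RC^nS)\leq I(MR;C^nS)\leq I(X^n;C^nS)\leq n\Cp_1.
\]
This proves the first claim.

If $X$ is a function of a classical variable $M$, data processing gives $I(M;CS|X)\leq I(M;BS|X)$. Thus one use of a cell satisfies
\begin{equation}
I(M;CS)-I(M;BS)\leq I(X;CS)-I(X;BS)\leq\Am.\label{eq:step}
\end{equation}
Summing over the cells gives $\Cp_\infty\leq\Am$. It remains to prove $\Am\leq\Cfb$. Fix an ensemble with average $\bar\rho_{SB}$, and let $0<2\delta<I(X;CS)-I(X;BS)$.

\textbf{Encoding:} Draw words $x^n(m,j)$ independently from $p^{\otimes n}$. Here $j$ has rate $I(X;BS)+\delta$, and $m$ has rate $I(X;CS)-I(X;BS)-2\delta$. Charlie prepares a purification of $\bar\rho^{\otimes n}$. He teleports $B^n$ to Bob and the purifying system to Alice. By Lemma~\ref{lem:pc}, the mixture of $\rho^{x^n(m,j)}$ over $j$ is close to $\bar\rho^{\otimes n}$, on average over $m$ and the codebook. By Uhlmann's theorem, Alice has a measurement, depending on $m$, which approximately produces a uniform $j$ and leaves $S^nB^n$ in the state $\rho^{x^n(m,j)}$. She inputs $x^n(m,j)$, and Bob inputs $B^n$.

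\textbf{Decoding:} The pair $(m,j)$ has rate below $I(X;CS)$, so Charlie can identify it by Lemma~\ref{lem:pc}. The expected total error tends to zero, and hence so does the error for some sequence of codebooks.
\end{proof}

Any adaptive reader can also be implemented directly with feedback, since Charlie can teleport each probe to Bob. This requires neither entanglement with Alice nor feedback to her.

\section{Reading with a bounded number of rounds}\label{sec:rounds}

\begin{theorem}\label{thm:rounds}
For all integers $\lambda\geq2$ and $r_0\geq1$, there is a cell of entanglement-breaking channels such that
\begin{equation}
\tfrac12\lambda^r\leq\Cp_r\leq2(4\lambda)^r\qquad(1\leq r\leq r_0).
\end{equation}
In particular, $\Cp_{r+1}/\Cp_r\geq\lambda/4^{r+1}$ for $r<r_0$.
\end{theorem}

The cell turns one copy of a quantum fingerprint \cite{BCWW01} of its symbol into $\lambda$ copies. The idea of using a non-orthogonal output as the key for a later channel use is from \cite{HHLW10}. For a capacity bound, we must also control codewords with arbitrarily correlated symbols. The following lemma does so. It says that if one state overlaps well with a random string of fingerprints, then that string carries little information.

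\begin{lemma}\label{lem:overlap}
Let $\{|\psi_x\rangle\}_{x\in\X}$ be unit vectors in $\mathbb C^d$ with $|\langle\psi_x|\psi_y\rangle|\leq d^{-1/3}$ for $x\neq y$. For $\mathbf x\in\X^k$, let $|\Psi_{\mathbf x}\rangle\equiv\bigotimes_i|\psi_{x_i}\rangle$. Then, for every random string $\mathbf X\in\X^k$ and every state $\sigma$,
\begin{equation}
H(\E\,\Psi_{\mathbf X})\leq k+3\,\E\log\frac{1}{\langle\Psi_{\mathbf X}|\sigma|\Psi_{\mathbf X}\rangle}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be the distribution of $\mathbf X$, and restrict all strings to its support. With $\operatorname{dist}$ denoting Hamming distance, define
\[
w(\mathbf x)\equiv\sum_{\mathbf y}p(\mathbf y)\,d^{-\operatorname{dist}(\mathbf x,\mathbf y)/3}.
\]
The operator $\sum_{\mathbf x}p(\mathbf x)\Psi_{\mathbf x}/w(\mathbf x)$ has the same nonzero eigenvalues as the matrix with entries $\langle\Psi_{\mathbf x}|\Psi_{\mathbf y}\rangle p(\mathbf y)/w(\mathbf y)$. This matrix is similar to the one with entries $\langle\Psi_{\mathbf x}|\Psi_{\mathbf y}\rangle p(\mathbf y)/w(\mathbf x)$, whose absolute row sums are at most one. The operator is therefore at most the identity. Taking its trace against $\sigma$ and applying Jensen's inequality gives
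\begin{equation}
\E\log\frac1{w(\mathbf X)}\leq\E\log\frac{1}{\langle\Psi_{\mathbf X}|\sigma|\Psi_{\mathbf X}\rangle}.\label{eq:w1}
\end{equation}
Now draw $\mathbf Y$ from $P(\mathbf y|\mathbf x)\equiv p(\mathbf y)d^{-\operatorname{dist}(\mathbf x,\mathbf y)/3}/w(\mathbf x)$, and let $W$ be the set of positions at which $\mathbf X$ and $\mathbf Y$ differ. Then
\begin{equation}
I(\mathbf X;\mathbf Y)\leq\E\log\frac{P(\mathbf Y|\mathbf X)}{p(\mathbf Y)}=\E\log\frac1{w(\mathbf X)}-\frac{\log d}{3}\,\E|W|.\label{eq:w2}
\end{equation}
Let a system $Q$ hold $\Psi_{\mathbf X}$. Given $\mathbf Y$ and $W$, its factors outside $W$ are in a known pure state. Since $H(W)\leq k$,
\[
H(Q)=I(\mathbf X;Q)\leq I(\mathbf X;\mathbf YW)+H(Q|\mathbf YW)\leq I(\mathbf X;\mathbf Y)+k+\E|W|\log d.
\]
By \eqref{eq:w2} and $I(\mathbf X;\mathbf Y)\geq0$, this is at most $k+3\,\E\log(1/w(\mathbf X))$. Applying \eqref{eq:w1} completes the proof.
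\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $t\equiv\lambda^{r_0}$, let $d\geq t^6$ be a large prime, and put $\ell\equiv\lceil\log d\rceil$. The alphabet consists of the polynomials $f$ over $\mathbb F_d$ of degree at most $t$ with $f(0)=0$. Define
\[
|\psi_f\rangle\equiv\frac1{\sqrt d}\sum_{u\in\mathbb F_d}e^{2\pi if(u)/d}|u\rangle.
\]
Weil's bound states that $|\sum_ue^{2\pi ih(u)/d}|\leq(\deg h-1)\sqrt d$ for $1\leq\deg h<d$ \cite[Theorem~5.38]{LN97}. Distinct fingerprints therefore have overlap at most $t/\sqrt d\leq d^{-1/3}$.

The channel $\N_f$ outputs a three-valued classical flag and $\lambda$ systems of dimension $d$. With probability $1/\ell$, it discards its input and emits $\psi_f^{\otimes\lambda}$ with the flag ``seed.'' Otherwise it measures $\{\psi_f,I-\psi_f\}$. On the first outcome it emits $\psi_f^{\otimes\lambda}$ with the flag ``pass,'' and on the second it emits a fixed pure state with the flag ``fail.'' This channel is entanglement breaking.

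\textbf{Achievability:} Alice writes the same uniformly random $f$ in a block of $\ell+\sum_{j=2}^r\lambda^{j-1}\leq\ell+t$ cells. In the first round, the reader probes $\ell$ of them arbitrarily. With probability at least $1-1/e$, independently of $f$, he obtains a seed and keeps its $\lambda$ copies. Otherwise he declares the block erased. In round $j\geq2$, he sends his $\lambda^{j-1}$ copies through as many cells, each of which emits $\lambda$ copies with certainty. He ends with $s\equiv\lambda^r\leq t$ copies.

The entry of $\E\,\psi_f^{\otimes s}$ at $\mathbf u,\mathbf v\in\mathbb F_d^s$ is $d^{-s}$ if the first $t$ power sums of $\mathbf u$ and $\mathbf v$ agree, and zero otherwise. Since $s\leq t<d$, Newton's identities show that they agree only if $\mathbf v$ is a permutation of $\mathbf u$. The largest eigenvalue is thus at most $s!/d^s$, and the entropy is at least $s\log(d/t)$. Many blocks can be read in the same $r$ rounds, so Lemma~\ref{lem:pc} gives
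\[
\Cp_r\geq\Big(1-\frac1e\Big)\lambda^r\,\frac{\log d-\log t}{\ell+t}.
\]
For sufficiently large $d$, this is at least $\lambda^r/2$ for all $r\leq r_0$.

\textbf{Upper bound:} Consider any reading code and a round with $k$ cells. Let $\iota\equiv I(M;SB^k)$ and $\iota'\equiv I(M;SC^k)$. The outputs are separable from $MS$, so
\begin{equation}
\iota'=I(M;S)+H(C^k|S)-H(C^k|MS)\leq\iota+H(C^k).\label{eq:r1}
\end{equation}
Let $F$ be the set of cells with flag ``pass,'' and let $Q$ consist of the first copy emitted by each of them. The flags have entropy at most $2k$, and the expected number of seeds is $k/\ell\leq k/\log d$. Conditioning on the flags and using subadditivity, we find that
\begin{equation}
H(C^k)\leq2k+\lambda k+\lambda H(Q|F).\label{eq:r2}
\end{equation}

Let $\rho^m$ be the state of $B^k$ given $m$, and let $\bar\rho$ be its average. For each $m$, the cells define a measurement on $B^k$ with outcome $F$. Denote its distribution on $\rho^m$ by $P(F|m)$. On $\bar\rho$, the outcome $F$ has probability at most
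\[
z(m,F)\equiv\langle\Psi_{x_F(m)}|\bar\rho_{B_F}|\Psi_{x_F(m)}\rangle.
\]
Data processing, applied separately for each $m$, gives
\[
\iota\geq\E\,D(\rho^M\Vert\bar\rho)\geq\E\log\frac{P(F|M)}{z(M,F)}\geq\E\log\frac1{z(M,F)}-k.
\]
We apply Lemma~\ref{lem:overlap} conditionally on each value of $F$, with $\sigma=\bar\rho_{B_F}$, and obtain $H(Q|F)\leq k+3(\iota+k)$. Combining this with \eqref{eq:r1} and \eqref{eq:r2} gives
\[
\iota'\leq(3\lambda+1)\iota+(5\lambda+2)k\leq4\lambda(\iota+2k).
\]
The reader starts with no information about $M$, and his operations between rounds cannot increase it. After $r$ rounds and $n$ cells, he therefore has at most $2(4\lambda)^rn$ bits. Fano's inequality gives the bound.
\end{proof}

\section{The largest gain for a given probe dimension}\label{sec:dim}

\subsection{An upper bound for all cells}

The following bound holds even with feedback to both senders. It improves a random probe by restricting it to a spherical cap, an idea familiar from the classical protocol for the vector-in-subspace problem \cite{Raz99}.

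\begin{theorem}\label{thm:upper}
Every cell with probe dimension $d$ satisfies
\begin{equation}
\Cp_\infty\leq\Cfb\leq K_d(\Io)+3\log d+2\leq K_d(\Cp_1)+3\log d+2.
\end{equation}
\end{theorem}

\begin{proof}
For each pure state $\phi$ on $B$, \eqref{eq:radius} gives a state $\sigma_\phi$ with $D(\N_x(\phi)\Vert\sigma_\phi)\leq\Io$ for all $x$. The pairs $(\phi,\sigma_\phi)$ with this property form a compact set, so we can choose $\sigma_\phi$ measurably. Let $\sigma\equiv\int\sigma_\phi\,d\phi$.

Fix $x$, a pure state $\psi$, and $q\in(0,1)$. Let $\bar\phi$ and $\bar\sigma$ be the averages of $\phi$ and $\sigma_\phi$ conditioned on $|\langle\phi|\psi\rangle|^2\geq q$. Joint convexity gives $D(\N_x(\bar\phi)\Vert\bar\sigma)\leq\Io$. The state $\bar\phi$ commutes with every unitary that fixes $\psi$. Hence $\bar\phi=u\psi+(1-u)\tau$ for a state $\tau$, where $u=\langle\psi|\bar\phi|\psi\rangle\geq\max\{q,1/d\}$. By \eqref{eq:component},
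\[
D(\N_x(\psi)\Vert\bar\sigma)\leq\Io/q+\log(ed).
\]
Also, $\sigma\geq(1-q)^{d-1}\bar\sigma$ by \eqref{eq:cap}. Using operator monotonicity of the logarithm and optimizing over $q$, we find that
\begin{equation}
D(\N_x(\psi)\Vert\sigma)\leq K_d(\Io)+\log(ed).\label{eq:center}
\end{equation}
By convexity, this also holds for mixed inputs.

We finish as in \cite{Bow04}. In a feedback code, let $Q$ denote all of Charlie's systems just before a channel use. His information about $M$ is initially zero, and only channel outputs can increase it. One output increases it by
\[
I(M;C|Q)\leq I(MQX;C)=I(X;C)+I(MQ;C|X).
\]
The first term is bounded by \eqref{eq:center}. The second is at most $I(MQ;B|X)\leq2\log d$. Fano's inequality gives the middle inequality of the theorem. The others follow from Proposition~\ref{prop:chain} and monotonicity of $K_d$.
\end{proof}

\subsection{Cells that nearly attain the bound}

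\begin{theorem}\label{thm:lower}
For every $d\geq2$ and $T\geq1$, there is a cell of entanglement-breaking channels with probe dimension $d$ such that
\begin{equation}
\Cp_1\leq T+5\log d+5,\qquad\Cp_\infty\geq K_d(T).
\end{equation}
The lower bound is achieved with zero error.
\end{theorem}

\begin{proof}
Take the vectors of Proposition~\ref{prop:vectors}. A symbol is a pair $(a,b)\in\{1,\ldots,N\}^2$. The cell measures $\{\psi_a,I-\psi_a\}$ and outputs a classical value $Y$, equal to $a$ on the first outcome and to $\bot$ on the second. In either case, it also outputs one copy of $\psi_b$.

\textbf{Encoding:} To store $a_1,\ldots,a_n$, Alice writes $(1,a_1),(a_1,a_2),\ldots,(a_n,1)$ in $n+1$ cells.

\textbf{Decoding:} The reader probes the first cell arbitrarily. He probes each later cell with the state emitted by its predecessor. Every such test succeeds, so he recovers all of the $a_i$. Thus $\Cp_\infty\geq\log N\geq K_d(T)$.

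\textbf{Upper bound:} First let a single cell have a random symbol and a fixed pure probe $\phi$. Put $q_a\equiv|\langle\psi_a|\phi\rangle|^2$. By Proposition~\ref{prop:vectors}, the weights $\mu(\bot)\equiv1/2$ and $\mu(a)\equiv2^{-T/q_a}/(18d^2)$ sum to at most one. Given $a$, the output is $a$ with probability $q_a$, and so
\[
H(Y)\leq\E\log\frac1{\mu(Y)}\leq1+\max_a\big[T+q_a\log(9d^2)\big]\leq T+2\log d+5.
\]
A mixed probe is a mixture of at most $d$ pure states. By \eqref{eq:mix}, any probe independent of the symbol therefore gives
\begin{equation}
H(Y)\leq T+3\log d+5.\label{eq:HY}
\end{equation}
In \eqref{eq:C1}, this applies to each of the $n$ cells. The emitted states and the reference each have total dimension $d^n$. Hence
\[
I(X^n;C^nS)\leq H(C^nS)\leq\sum_iH(Y_i)+2n\log d\leq n(T+5\log d+5).\qedhere
\]
\end{proof}

\noindent\textbf{Size of the gain.} Substituting $q\leq-\ln(1-q)\leq q/(1-q)$ in \eqref{eq:K} gives
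\begin{equation}
2\sqrt{(d-1)T\log e}\leq K_d(T)\leq T+2\sqrt{(d-1)T\log e}.\label{eq:Kbounds}
\end{equation}
Taking $T=\log d$ in Theorem~\ref{thm:lower} thus gives the exponential separation
\[
\Cp_1\leq6\log d+5,\qquad\Cp_\infty\geq2\sqrt{(d-1)\log d}.
\]
For $d=2$, the inequalities $1/q\geq2-q$ and $T(1-q)\geq\log[T(1-q)]$ give $K_2(T)\geq T+\log T$. Qubit probes therefore already allow $\Cp_\infty-\Cp_1\geq\log T-10$, which is unbounded.

\subsection{Comparison with the amortized bound}

One might now expect the adaptive reading capacity to equal $\Am$. The next theorem shows that the two can be far apart.

\begin{theorem}\label{thm:loose}
For every $d\geq2$, there is a cell with probe dimension $d$ and classical output such that
\begin{equation}
\Cp_\infty\leq4\log d+7,\qquad\Cfb\geq\Am\geq\sqrt{(d-1)\log d}-\log d.
\end{equation}
\end{theorem}

\begin{proof}
Take the vectors of Proposition~\ref{prop:vectors} with $T=\log d$. The cell with symbol $a$ measures $\{\psi_a/2,I-\psi_a/2\}$ and outputs only $Y=a$ or $Y=\bot$, respectively. The uniform ensemble with inputs $\psi_a$ gives $\Am\geq\frac12\log N-\log d$. The lower bound then follows from \eqref{eq:Kbounds}.

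For the upper bound, we refine the outcome $\bot$ into a unit vector $\xi$, using
\begin{equation}
I-\tfrac12\psi_a=(2d-1)\int(1-|\langle\xi|\psi_a\rangle|^2)^{d-1}\,\xi\,d\xi.\label{eq:refine}
\end{equation}
To verify this identity, note that the right-hand side commutes with all unitaries fixing $\psi_a$. By \eqref{eq:cap}, its trace is $d-\frac12$ and its expectation in $\psi_a$ is $\frac12$.

Let $Z$ be the refined outcome, either $a$ or $\xi$. Its measurement operator is proportional to a rank-one projection that is determined by $Z$ alone. For a given input on $SB$, the state of $S$ conditioned on $Z$ is therefore independent of the symbol. We may regard any reader as probing one cell at a time. By induction, his state conditioned on $Z_1,\ldots,Z_i$ is independent of $M$. His final information is thus at most $\sum_iI(M;Z_i|Z^{i-1})$, and each term is bounded by the largest value of $I(X;Z)$ for a fixed probe $\rho$.

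The outcome $\bot$ has probability at least $1/2$ for every symbol. By \eqref{eq:refine}, the density of $\xi$ given $\bot$ and $X=a$ is at most four times the probability density $d\,\langle\xi|\rho|\xi\rangle$. Hence $I(X;Z)\leq H(Y)+2$. The proof of \eqref{eq:HY} remains valid when the success probability $q_a$ is replaced by $q_a/2$. This gives $I(X;Z)\leq4\log d+7$, and Fano's inequality completes the proof.
\end{proof}

\section{Feedback and the one-letter formula}\label{sec:rigid}

The cells above were designed to produce large gaps. We now give a result for every cell, which allows us to prove a feedback gain without evaluating \eqref{eq:C1}.

\begin{theorem}\label{thm:rigid}
If a cell satisfies $G\equiv\Am-\Io>0$, then
\begin{equation}
\Cfb-\Cp_1\geq\Am-\Cp_1\geq G\exp\Big(-1-\frac{\log|\X|}{G}\Big).
\end{equation}
Consequently, for every cell, $\Cfb=\Cp_1$ if and only if $\Cfb=\Io$.
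\end{theorem}

The idea is that a non-adaptive code attaining $\Am$ would have to attain it on every subset of the cells. On a random subset of suitable density, however, correlations among the symbols are of little use. This step is in the spirit of Ahlswede's wringing technique \cite{Ahl82}.

\begin{proof}
Fix $n$, $p_{X^n}$, and $\phi_{SB^n}$. For $J\subseteq[n]\equiv\{1,\ldots,n\}$, let $Q_J\equiv SC_JB_{J^c}$ be the reader's systems when only the cells in $J$ have acted. Put $\iota(J)\equiv I(X^n;Q_J)=I(X_J;Q_J)$. Applying the other cells one at a time and using \eqref{eq:step}, we obtain
\begin{equation}
\iota([n])\leq\iota(J)+(n-|J|)\Am.\label{eq:g1}
\end{equation}
For $i\in J$, we may apply cell $i$ last. Conditioned on $X_{J\setminus i}$, it acts on a state independent of $X_i$, so $I(X_i;Q_J|X_{J\setminus i})\leq\Io$. The chain rule and strong subadditivity then give
\[
H(X_J|Q_J)\geq\sum_{i\in J}H(X_i|Q_JX_{J\setminus i})\geq\sum_{i\in J}H(X_i|X_{J\setminus i})-|J|\,\Io.
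\]
Equivalently,
\begin{equation}
\iota(J)\leq|J|\,\Io+\Delta(J),\qquad\Delta(J)\equiv H(X_J)-\sum_{i\in J}H(X_i|X_{J\setminus i}).\label{eq:g2}
\end{equation}
The quantity $\Delta$ is Han's dual total correlation \cite{Han78}.

Now include each index in $J$ independently with probability $\alpha$, and define the polynomial $f(\alpha)\equiv\E\,H(X_J)$. Differentiating with respect to each inclusion probability shows that
\[
\alpha f'(\alpha)=\E\sum_{i\in J}H(X_i|X_{J\setminus i}).
\]
Thus $\E\,\Delta(J)=f-\alpha f'=-\alpha^2(f/\alpha)'$. With $g\equiv\Am-\iota([n])/n$, inequalities \eqref{eq:g1} and \eqref{eq:g2} imply
\[
\frac g{\alpha^2}\geq\frac G\alpha+\frac1n\Big(\frac{f(\alpha)}\alpha\Big)'.
\]
We integrate over $[\alpha_0,1]$ and use $f(1)\geq0$ and $f(\alpha_0)\leq\alpha_0n\log|\X|$ to find that
\[
g\Big(\frac1{\alpha_0}-1\Big)\geq G\ln\frac1{\alpha_0}-\log|\X|.
\]
For $\alpha_0=\exp(-1-\log|\X|/G)$, the right-hand side equals $G$. Hence $g\geq G\alpha_0$, independently of $n$, $p$, and $\phi$. By \eqref{eq:C1} and Proposition~\ref{prop:chain}, this proves the inequality.

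Finally, if $\Cfb=\Cp_1$, then $\Am=\Cp_1$, so $G=0$ and $\Cfb=\Io$. The converse follows from Proposition~\ref{prop:chain}.
\end{proof}

This is the opposite of what happens in hypothesis testing. There, the regularized relative entropy of two channels always equals the amortized one, even when it exceeds the one-letter value \cite{FFRS20}.

\begin{corollary}\label{cor:unitary}
For a cell of unitary channels, $\Cfb\geq\Am>\Cp_1$ whenever $2^{\Io}$ is not an integer. In particular, this holds for any two distinct unitary channels that cannot be distinguished perfectly with one use and a reference system.
\end{corollary}

\begin{proof}
Let $p$ and a pure state $\phi_{SB}$ attain $\Io$, and discard symbols of probability zero. Put $|v_x\rangle\equiv U_x|\phi\rangle$ and $\sigma\equiv\sum_xp_xv_x$, so that $\Io=H(\sigma)$. Since $2^{\Io}$ is not an integer, the nonzero eigenvalues of $\sigma$ are not all equal. The variance $V$ of $\ln\sigma$ in the state $\sigma$ is therefore positive.

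For small $s>0$, take the input vectors proportional to $U_x^\dagger\sigma^{-s}|v_x\rangle$, with probabilities proportional to $p_x\Vert\sigma^{-s}|v_x\rangle\Vert^2$. Powers of $\sigma$ are taken on its support. The outputs are pure, and their average is $\sigma^{1-2s}/\operatorname{Tr}\{\sigma^{1-2s}\}$. Differentiating its entropy gives
\[
I(X;CS)=\Io+2sV\log e+O(s^2).
\]
Each input has fidelity $1-O(s^2)$ with $\phi$, so $I(X;BS)=O(s^2\log(1/s))$. Thus $\Am>\Io$, and Theorem~\ref{thm:rigid} applies. For two unitary channels as in the statement, $0<\Io<1$.
\end{proof}

\begin{remark}
Let $Z$ be the Pauli matrix, and consider the gate $U=e^{itZ\otimes Z}$ with $0<t<\pi/4$. The largest entanglement per gate that $U^{\otimes n}$ creates from pure product states, with local ancillas and $n$ arbitrary, is $\Cp_1$ for the cell $\{e^{\pm itZ}\}$. The entangling capacity of $U$ is the largest increase in entanglement caused by one use \cite{BHLS03}. It is at least $\Am$, as one sees by purifying an ensemble on Alice's side. Corollary~\ref{cor:unitary} thus shows that parallel use on product states cannot attain the entangling capacity of these gates.
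\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that adaptivity increases the capacity of quantum reading, and that each additional round can multiply it by an arbitrarily large factor. For a given probe dimension $d$, the function $K_d$ describes the largest gain up to terms of order $\log d$. For entanglement-assisted multiple-access channels with one classical input, we have also shown that feedback increases that sender's largest rate whenever the feedback rate exceeds the one-letter formula.

Two questions remain open. We have no single-letter formula for $\Cp_\infty$, and Theorem~\ref{thm:loose} rules out the natural candidate. Also, our separations between reading capacities use large alphabets. The gain in Corollary~\ref{cor:unitary} relies on entanglement held by Alice, and we do not know whether $\Cp_\infty>\Cp_1$ is possible for a cell consisting of only two channels.

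\appendix

\section{Proof of Proposition~\ref{prop:vectors}}

Write $K\equiv K_d(T)$, $m\equiv d-1$, and $F(q)\equiv2^{-T/q}$, with $F(0)\equiv0$. We first show that, for $q$ distributed as in \eqref{eq:cap},
\begin{equation}
\E\,F(q)\leq3d\,2^{-K}.\label{eq:laplace}
\end{equation}
The variable $w\equiv-m\log(1-q)$ has density $2^{-w}\ln2$ on $(0,\infty)$, and $1/q=1+g(w)$ with $g(w)\equiv1/(2^{w/m}-1)$. Hence
\[
\E\,F(q)=\ln2\int_0^\infty2^{-f(w)}\,dw,\qquad f(w)\equiv w+T+Tg(w).
\]
By definition, $f\geq K$. Choose $w_0$ with $Tg(w_0)=m$, so that $K\leq w_0+T+m$. For every $w$,
\[
f(w)\geq w+T\geq K+(w-w_0-m).
\]
If $w=w_0-um>0$ with $u\geq0$, then $g(w)\geq2^ug(w_0)$. Since $2^u\geq2u-1$,
\[
f(w)\geq K+m(2^u-u-1)\geq K+m(u-2).
\]
Thus $f(w)-K$ is at least the distance from $w$ to the interval $[w_0-2m,w_0+m]$. Integration gives $\E\,F(q)\leq(3m\ln2+2)2^{-K}$, which proves \eqref{eq:laplace}.

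Now draw the $N$ vectors independently and uniformly, and put $\Sigma(\phi)\equiv\sum_aF(|\langle\psi_a|\phi\rangle|^2)$. We have $0\leq2^TF\leq1$, and $2^y\leq1+y$ for $y\in[0,1]$. Using \eqref{eq:laplace} and $N\leq2^{K+1}$, we obtain, for each fixed $\phi$,
\[
\E\,2^{2^T\Sigma(\phi)}\leq(1+2^T\E\,F)^N\leq\exp(6d\,2^T).
\]
The unit sphere of $\mathbb C^d$ has a $1/(2N)$-net with at most $(5N)^{2d}$ points. Summing the last inequality over this net, we find a choice of vectors for which every net point satisfies
\[
\Sigma(\phi)\leq6d\log e+2d\,2^{-T}\log(5N).
\]
Taking $q=1/2$ in \eqref{eq:K} gives $K\leq2T+d-1$. Since $T\geq1$ and $d\geq2$, it follows that
\[
2^{-T}\log(5N)\leq2^{-T}(2T+d+3)\leq2d.
\]
Finally, $0\leq F'(q)\leq4e^{-2}/(T\ln2)<1$, and each squared overlap is $2$-Lipschitz in $|\phi\rangle$. Passing from the net to the whole sphere therefore adds at most one. We conclude that $\Sigma(\phi)\leq6d\log e+4d^2+1\leq9d^2$ for every $\phi$. \qed

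\begin{thebibliography}{BCWW01}\small

\bibitem[Ahl82]{Ahl82} R.~Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. \textit{J. Combin. Inform. System Sci.} 7:216, 1982.

\bibitem[AJW19]{AJW19} A.~Anshu, R.~Jain, and N.~A. Warsi. Building blocks for communication over noisy quantum networks. \textit{IEEE Trans. Inf. Theory} 65:1287, 2019.

\bibitem[BCWW01]{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf. Quantum fingerprinting. \textit{Phys. Rev. Lett.} 87:167902, 2001.

\bibitem[BHLS03]{BHLS03} C.~H. Bennett, A.~W. Harrow, D.~W. Leung, and J.~A. Smolin. On the capacities of bipartite Hamiltonians and unitary gates. \textit{IEEE Trans. Inf. Theory} 49:1895, 2003.

\bibitem[Bow04]{Bow04} G.~Bowen. Quantum feedback channels. \textit{IEEE Trans. Inf. Theory} 50:2429, 2004.

\bibitem[BSST02]{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \textit{IEEE Trans. Inf. Theory} 48:2637, 2002.

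\bibitem[CG24]{CG24} H.-C. Cheng and L.~Gao. Error exponent and strong converse for quantum soft covering. \textit{IEEE Trans. Inf. Theory} 70:3499, 2024.

\bibitem[CMW16]{CMW16} T.~Cooney, M.~Mosonyi, and M.~M. Wilde. Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication. \textit{Commun. Math. Phys.} 344:797, 2016.

\bibitem[Dup09]{Dup09} F.~Dupuis. The capacity of quantum channels with side information at the transmitter. In \textit{Proc. IEEE ISIT}, 2009.

\bibitem[DW19]{DW19} S.~Das and M.~M. Wilde. Quantum reading capacity: General definition and bounds. \textit{IEEE Trans. Inf. Theory} 65:7566, 2019.

\bibitem[FFRS20]{FFRS20} K.~Fang, O.~Fawzi, R.~Renner, and D.~Sutter. Chain rule for the quantum relative entropy. \textit{Phys. Rev. Lett.} 124:100501, 2020.

\bibitem[GW75]{GW75} N.~T. Gaarder and J.~K. Wolf. The capacity region of a multiple-access discrete memoryless channel can increase with feedback. \textit{IEEE Trans. Inf. Theory} 21:100, 1975.

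\bibitem[Han78]{Han78} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \textit{Inform. Control} 36:133, 1978.

\bibitem[HDW08]{HDW08} M.-H. Hsieh, I.~Devetak, and A.~Winter. Entanglement-assisted capacity of quantum multiple-access channels. \textit{IEEE Trans. Inf. Theory} 54:3078, 2008.

\bibitem[HHLW10]{HHLW10} A.~W. Harrow, A.~Hassidim, D.~W. Leung, and J.~Watrous. Adaptive versus nonadaptive strategies for quantum channel discrimination. \textit{Phys. Rev. A} 81:032339, 2010.

\bibitem[Hol98]{Hol98} A.~S. Holevo. The capacity of the quantum channel with general signal states. \textit{IEEE Trans. Inf. Theory} 44:269, 1998.

\bibitem[LN97]{LN97} R.~Lidl and H.~Niederreiter. \textit{Finite Fields}, second edition. Cambridge University Press, 1997.

\bibitem[Pir11]{Pir11} S.~Pirandola. Quantum reading of a classical digital memory. \textit{Phys. Rev. Lett.} 106:090504, 2011.

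\bibitem[PLG$^+$11]{PLG11} S.~Pirandola, C.~Lupo, V.~Giovannetti, S.~Mancini, and S.~L. Braunstein. Quantum reading capacity. \textit{New J. Phys.} 13:113012, 2011.

\bibitem[QWW18]{QWW18} H.~Qi, Q.~Wang, and M.~M. Wilde. Applications of position-based coding to classical communication over quantum channels. \textit{J. Phys. A} 51:444002, 2018. arXiv:1704.01361.

\bibitem[Raz99]{Raz99} R.~Raz. Exponential separation of quantum and classical communication complexity. In \textit{Proc. ACM STOC}, 1999.

\bibitem[Sen21]{Sen21} P.~Sen. Unions, intersections and a one-shot quantum joint typicality lemma. \textit{S\=adhan\=a} 46:57, 2021.

\bibitem[SHW22]{SHW22} F.~Salek, M.~Hayashi, and A.~Winter. Usefulness of adaptive strategies in asymptotic quantum channel discrimination. \textit{Phys. Rev. A} 105:022419, 2022.

\bibitem[SW97]{SW97} B.~Schumacher and M.~D. Westmoreland. Sending classical information via noisy quantum channels. \textit{Phys. Rev. A} 56:131, 1997.

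\bibitem[SW01]{SW01} B.~Schumacher and M.~D. Westmoreland. Optimal signal ensembles. \textit{Phys. Rev. A} 63:022308, 2001.

\bibitem[Wil17]{Wil17} M.~M. Wilde. \textit{Quantum Information Theory}, second edition. Cambridge University Press, 2017.

\bibitem[Wil26]{Wil26} M.~M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. arXiv:2610.15955, 2026.

\end{thebibliography}

\end{document}
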